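\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\TV}{\mathrm{TV}}

\title{Logistic Regression to Statistical Accuracy:\\ A Cube Root Law for All Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Newton methods aim to reach the statistical accuracy of $N$ samples in $O(\log N)$ iterations and a constant number of passes. We determine what is possible for logistic regression. Suppose the features lie in the unit ball of $\R^p$, the true parameter has norm at most $B$, the log-odds are $O(\log N)$, and $N$ is a large polynomial in $p$ and $B$. We prove that $\min\{p,B^2\}^{1/3}$ iterations are necessary, up to factors logarithmic in $N$. The samples are independent, the model is well specified, and no oracle restricts access to the data: an iteration may compute arbitrary summaries of blocks of samples, far larger than a Hessian. The same number of passes is necessary to minimize the empirical risk to accuracy $1/N$, even with $N/\mathrm{poly}(p)$ bits of memory. An accelerated Newton method attains both bounds. Without a bound on the parameter, the lower bound grows to $p$ up to logarithmic factors, which also determines the pass complexity of linear programming up to such factors.
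\end{abstract}

\section{Introduction}

The cost of empirical risk minimization (ERM) on a large dataset is governed by how often the data must be consulted. For least squares, one consultation is enough, because a gradient and a Hessian determine the solution. Mokhtari and Ribeiro \cite{ada} proposed Ada Newton to bring other losses close to this ideal. The method doubles the sample size after each Newton step. Under self-concordance and uniform convergence assumptions, it is designed to reach the statistical accuracy of $N$ samples in $O(\log N)$ iterations and about two passes. Their experiment shows this behavior on logistic regression, and related methods appear in \cite{dyna,eisen,jin}.

The general guarantees for logistic regression are weaker. With features in the unit ball and a solution of norm $B$, a Newton method with decreasing regularization takes about $B$ iterations \cite{marteau}, and acceleration reduces this to about $B^{2/3}$ \cite{ball}. The question is whether a better method, using Hessians, subsampling, and the independence of the samples, can always finish in polylogarithmically many iterations or passes. The lower bounds we know leave this open, for four reasons.

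\begin{itemize}
\item[\bf(i)] Oracle bounds \cite{nemirovski,bubeck,woodworth,arjevani17,ball,kornowski,tsedenov,zhang26} restrict how the objective is accessed. A logistic regression solver sees the samples themselves and can process them in any way.
\item[\bf(ii)] The multi-round bounds for distributed optimization in \cite{arjevani15} restrict the form of the iterates and choose the local objectives adversarially. For independent samples, the bounds of \cite{feldman} concern a single round.
\item[\bf(iii)] Memory bounds for regression and convex optimization \cite{sharan,dagan,menart} stop applying once a Hessian fits in memory.
\item[\bf(iv)] Streaming bounds for linear programming \cite{guha,assadi} allow more memory, but they concern fixed dimension and force at most logarithmically many passes.
\end{itemize}

We prove a polynomial lower bound that has none of these limitations. For well specified logistic regression in $\R^p$ with log-odds of order $\log N$ (Section \ref{sec_erm}), every method needs about $\min\{p,B^2\}^{1/3}$ iterations to reach statistical accuracy. It needs about as many passes to minimize the empirical risk to accuracy $1/N$. Both bounds are tight up to logarithmic factors (Section \ref{sec_main}).

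The proof hides a chain of rare samples among ordinary ones, so that each link can be recognized only after the previous link is known (Section \ref{sec_analysis}). It combines the chain constructions of oracle complexity \cite{nemirovski,woodworth} with pointer chasing \cite{nisan}. Pointer chasing with randomly allocated data was studied in \cite{chakrabarti}, and a repeated item hidden among independent samples was studied in \cite{crouch}. The lower bound is our contribution. The matching method follows from the ideas of \cite{ball,jls}, and we include a proof for completeness.

\section{Empirical risk minimization}\label{sec_erm}

A sample is a pair $(x,y)\in\R^p\times\{-1,1\}$, and we write $z=yx$. The logistic loss, the statistical loss and the empirical risk of $N$ independent samples are
\begin{equation}
f(w,z)=\ln(1+e^{-w^Tz}),\qquad L(w)=\E f(w,z),\qquad L_N(w)=\frac1N\sum_{i=1}^Nf(w,z_i).
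\end{equation}
We say that $w$ \emph{misclassifies} a sample if $w^Tz\le0$. Such a sample has loss at least $\ln2$.

Let $\cP(p,B,G)$ be the class of distributions for which some $w^*$ satisfies, almost surely,
\begin{equation}\label{eq_class}
\Pb(y\mid x)=\frac1{1+e^{-y\,x^Tw^*}},\qquad \|x\|\le1,\qquad\|w^*\|\le B,\qquad |x^Tw^*|\le G.
\end{equation}
The vector $w^*$ minimizes $L$. A bound $G=O(\ln N)$ says that no conditional label probability is below $N^{-O(1)}$. Unless stated otherwise, $p$, $B$ and $G$ lie in $[1,N]$. The following standard estimate gives a statistical accuracy that ERM attains on the whole class.

\begin{lemma}\label{lem_stat}
There is an absolute constant $C_0$ with the following property. For every distribution in $\cP(p,B,G)$, with probability at least $1-1/N$, all $w$ with $\|w\|\le B$ and $L_N(w)\le L_N(w^*)+1/N$ satisfy
\begin{equation}
L(w)-L(w^*)\le V_N:=\frac{C_0\,pB\ln N}{N}.
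\end{equation}
\end{lemma}
\begin{proof}See Section \ref{app_stat}.\end{proof}

The exact form of $V_N$ will not matter, since the lower bound on iterations holds at much coarser accuracies.

We use two measures of cost. In both, computation and random bits are free, and the output $\hat w$ may be any vector in $\R^p$.

\paragraph{Rounds.} The $N=Mn$ samples are divided into $M$ consecutive blocks of size $n$, which we call \emph{sites}. In each round, all sites simultaneously write messages of prescribed lengths on a public board. A message is any function of the site's samples and of the board from earlier rounds. The output is a function of the final board. We call such a method a \emph{protocol}, and we denote by $s$ a bound on the total number of bits written by any one site.

An iteration of Ada Newton takes $O(1)$ rounds, in which the sites write their contributions to the gradient and the Hessian. The model also contains quasi-Newton, subsampled and higher order methods. It contains methods that solve subproblems on blocks of data \cite{dane,disco}, and methods that select and transmit raw samples.

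\paragraph{Passes.} A \emph{streaming algorithm} reads the samples in the order $1,\dots,N$ a total of $T$ times and keeps $S$ bits between consecutive samples. Since the samples are independent and identically distributed, this order is random.

\section{The cube root law}\label{sec_main}

In our main result, $k$ is the length of the hidden chain and $\mu$ is the expected number of copies of each link in the training set.

\begin{theorem}\label{thm_lower}
There are absolute constants $c,C>0$ for which the following holds. Let $G=50\ln N$ and
\begin{equation}\label{eq_k}
k=\left\lfloor c\,\min\left\{\frac p{\ln N},\frac{B^2}{\ln^2N}\right\}^{1/3}\right\rfloor.
\end{equation}
Suppose that $k\ge3$ and
\begin{equation}\label{eq_cond}
\mu\ge8\ln(100k),\qquad M\ge Ck^2\mu^2,\qquad n\ge Ck^2(p+k^2\mu^2s).
\end{equation}
Consider any randomized method of one of these two kinds:
\begin{itemize}
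\item[\rm(a)] a protocol with fewer than $k$ rounds in which each site writes at most $s$ bits;
\item[\rm(b)] a streaming algorithm with $T\le k/(6\mu)$ passes and $S\le s/T$ bits of memory.
\end{itemize}
Then there is a distribution in $\cP(p,B,G)$ on which, with probability at least $3/4$, the output $\hat w$ misclassifies at least $\mu/2$ training samples and
\begin{equation}\label{eq_fail}
L_N(w^*)\le N^{-3},\qquad L(\hat w)-L(w^*)\ge\frac{\mu}{2N}.
\end{equation}
For the class $\cP(p,\infty,\infty)$, the same statement holds with $k=\lfloor cp/\ln N\rfloor$.
\end{theorem}
\begin{proof}See Section \ref{sec_analysis}.\end{proof}

When $\mu$ is polynomial in $p$, condition \eqref{eq_cond} lets each site write $n/\mathrm{poly}(p)$ bits. Taking $M$ polynomial in $p$, it lets a streaming algorithm keep $N/\mathrm{poly}(p)$ bits. Gradients and Hessians, which are much smaller, suffice to match the bound.

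\begin{theorem}\label{thm_upper}
For any training set with $\|z_i\|\le1$, Algorithm \ref{alg} returns $\hat w$ with $\|\hat w\|\le B$ and
\begin{equation}
L_N(\hat w)\le\min\Big\{L_N(w):\ \|w\|\le B,\ \max_i|w^Tz_i|\le G\Big\}+N^{-2}.
\end{equation}
It uses $T=O(\min\{B^2,pG^2\}^{1/3}\ln^{7/3}N)$ rounds, with $O(p^2\ln N)$ bits per site in each round. It can also be run in $T$ passes with $O(Tp^2\ln N)$ bits of memory.
\end{theorem}
\begin{proof}See Section \ref{app_upper}.\end{proof}

\begin{algorithm}[t]
\caption{Accelerated proximal Newton method (after \cite{ball,jls})}\label{alg}
\begin{algorithmic}[1]
\STATE Compute a Euclidean norm $|\cdot|$ with $|h^Tz_i|\le|h|$ for all $h$ and $i$, and a convex search set $\cK$ of diameter at most $R$ in this norm [Section \ref{app_upper}].
\STATE Set $J=\lceil R^{2/3}\rceil$, $\hat w=0$, $\Delta=1$.
\WHILE{$\Delta>N^{-2}$}
\STATE Set $\lambda=2\Delta J^2/R^2$ and $w_0=\omega_0=\hat w$.
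\FOR{$t=0,\dots,12J-1$}
\STATE Extrapolate: $\bar w_t=(1-1/J)w_t+\omega_t/J$.
\STATE Use Newton steps to compute $w_{t+1}\approx\arg\min_{w\in\cK}L_N(w)+\frac\lambda2|w-\bar w_t|^2$.
\STATE Update $\omega_{t+1}=\omega_t+J(w_{t+1}-\bar w_t)$.
\ENDFOR
\STATE Let $\hat w$ be the average of $w_0,\dots,w_{12J-1}$, and set $\Delta=\Delta/4$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The two theorems are easiest to compare on large datasets. We have not optimized the powers of $N$ in the next statement.

\begin{proposition}\label{prop_simple}
Let $N$ be large, $p,B\le N^{1/100}$, $G=50\ln N$, and $K=\min\{p,B^2\}^{1/3}$. Require success with probability at least $1/2$ on every distribution in $\cP(p,B,G)$. Then each of the following quantities is $\Omega(K/\ln^2N)$ and $O(K\ln^3N)$.
\begin{itemize}
\item[\rm(a)] The least number of rounds that achieves $L(\hat w)-L(w^*)\le V_N$, when $M,n\ge N^{1/4}$ and each site may write $n/N^{1/8}$ bits.
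\item[\rm(b)] The least number of passes that achieves $L_N(\hat w)\le L_N(w^*)+1/N$ with $\sqrt N$ bits of memory, when $N$ is a fourth power.
\end{itemize}
\end{proposition}
\begin{proof}
The upper bounds follow from Theorem \ref{thm_upper} and Lemma \ref{lem_stat}, since $Tp^2\ln N=o(N^{1/8})$. For the lower bounds we may assume $k\ge3$, and we have $k\le N^{1/300}$. In (a), take $\mu=2N^{1/20}$. Then $k^4\mu^2=o(N^{1/8})$, so \eqref{eq_cond} holds, and $\mu/(2N)>V_N$. In (b), take $\mu=8\ln(100k)$, $M=N^{1/4}$ and $s=k\sqrt N$. Again \eqref{eq_cond} holds. Misclassifying $\mu/2$ samples gives $L_N(\hat w)>2/N$, so more than $k/(6\mu)$ passes are needed.
\end{proof}

The result applies directly to the objective used in the experiment of \cite{ada}. That objective is $R_N(w)=L_N(w)+c'\|w\|^2/(2N)$ for a constant $c'$, and the target accuracy is $1/N$. With the parameters of Proposition \ref{prop_simple}(a), a protocol with fewer than $k$ rounds has, with probability at least $3/4$ on the hard distribution,
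\begin{equation}
R_N(\hat w)-\min_wR_N(w)\ \ge\ \frac{\mu\ln2-c'B^2}{2N}-N^{-3}\ =\ \Omega(N^{-19/20}).
\end{equation}
Taking $p=B=\lfloor N^{1/100}\rfloor$ shows that $N^{\Omega(1)}$ iterations are needed in the worst case. No choice of sample sizes, stepsizes or Hessian approximations gives $O(\log N)$ iterations on every logistic model. The theorem of \cite{ada} does not apply to these instances, since it assumes a self-concordant loss and a deviation bound that is uniform over all $w$.

Theorem \ref{thm_lower} counts misclassified samples, so it also covers the linear feasibility problem of finding $w$ with $w^Tz_i>0$ for all $i$. Its last sentence shows that this problem requires $\Omega(p/\ln^2N)$ passes, even in random order and with $N/\mathrm{poly}(p)$ bits of memory. The algorithm of \cite{assadi} solves linear programs in $O(p\ln N)$ passes while storing $\mathrm{poly}(p,\ln N)$ constraints. The dependence on dimension is therefore linear, up to factors logarithmic in $N$.

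\section{Complexity Analysis}\label{sec_analysis}

This section proves Theorem \ref{thm_lower}. We construct the distributions, show that a good classifier must locate the end of the chain, and then show that a short protocol cannot locate it. With $C$ large, \eqref{eq_cond} ensures that $N$ is large and that $q:=\mu/N$ satisfies $q\le1/(120k)$.

Fix $\alpha\in(0,1/4]$, to be chosen at the end, and put
\begin{equation}
\gamma=\frac{\alpha}{2(1+\alpha)^{k+1}},\qquad b=\left\lceil\frac{54\ln N}{\alpha^2}\right\rceil,\qquad\cV=\{-b^{-1/2},b^{-1/2}\}^b.
\end{equation}
We assume $p\ge1+(k+1)b$ and set any further coordinates of the features to zero. The relevant coordinates of a parameter are written $w=(r,u_0,\dots,u_k)$, with $r\in\R$ and $u_j\in\R^b$. Fix $v_0\in\cV$, and draw the \emph{path} $\mathbf v=(v_1,\dots,v_k)$ uniformly from $\cV^k$.

Features are indexed by a finite set of symbols. There is a start symbol $\star$, and there is a \emph{link} $(j,v,v')$ for each level $1\le j\le k$ and each $v,v'\in\cV$. A symbol $e$ determines a vector $a(e)$ through
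\begin{equation}\label{eq_features}
\begin{aligned}
a(\star)^Tw&=v_0^Tu_0-(1-\gamma)r,\\
a(j,v,v')^Tw&=v'^Tu_j-(1+\alpha)v^Tu_{j-1}+(\alpha+\gamma)r.
\end{aligned}
\end{equation}
All these vectors have norm at most $2$. Let $Q$ give mass $1/(k+1)$ to $\star$ and spread mass $1/(k+1)$ uniformly over the links of each level. The \emph{planted links} are $e_j=(j,v_{j-1},v_j)$, and we define
\begin{equation}
D_{\mathbf v}=(1-kq)\,Q+q\sum_{j=1}^k\delta_{e_j}.
\end{equation}

Put $w^\circ=(1,v_0,\dots,v_k)$ and $w^*=(6\ln N/\gamma)\,w^\circ$. Call a symbol \emph{regular} if $\gamma\le a(e)^Tw^\circ\le3\alpha$. The hard distribution $P_{\mathbf v}$ draws $e$ from $D_{\mathbf v}$ conditioned on being regular, together with an independent uniform sign $\xi$. It sets $x=\xi a(e)/2$ and draws $y$ from the logistic model with parameter $w^*$.

It is easier to analyze \emph{ideal samples}. These are pairs $(x,y)=(\xi a(e)/2,\xi)$ with $e\sim D_{\mathbf v}$ and no conditioning. The first proposition allows us to do so.

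\begin{proposition}\label{prop_instance}
For every path, the planted links are regular and the irregular symbols have $D_{\mathbf v}$-mass at most $4N^{-3}$. Under $P_{\mathbf v}$ we have $\|x\|\le1$, $L(w^*)\le N^{-2}$, and
\begin{equation}\label{eq_logits}
3\ln N\le\xi\,x^Tw^*\le18(1+\alpha)^{k+1}\ln N.
\end{equation}
Moreover, $N$ samples from $P_{\mathbf v}$ can be coupled with $N$ ideal samples so that, with probability at least $1-5N^{-2}$, they coincide and $L_N(w^*)\le N^{-3}$.
\end{proposition}
\begin{proof}
By \eqref{eq_features}, $a(e)^Tw^\circ=\gamma$ for the start symbol and for each planted link. For a uniform link $(j,v,v')$, each of $v^Tv_{j-1}$ and $v'^Tv_j$ is an average of $b$ independent signs. By Hoeffding's inequality, each exceeds $\alpha/3$ in absolute value with probability at most $2\exp(-b\alpha^2/18)\le2N^{-3}$. If neither does, then $a(j,v,v')^Tw^\circ$ is within $\alpha$ of $\alpha+\gamma$, and the link is regular.

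Inequality \eqref{eq_logits} is the definition of regularity multiplied by $3\ln N/\gamma$. It implies that $y\ne\xi$ has conditional probability at most $N^{-3}$. The value $L(w^*)$ is the conditional entropy of $y$ given $x$, so it is at most $N^{-3}(1+3\ln N)\le N^{-2}$.

For each sample, the coupling fails only if the ideal symbol is irregular or $y\ne\xi$. This has probability at most $5N^{-3}$. If it never fails, \eqref{eq_logits} gives $f(w^*,z_i)\le N^{-3}$ for all $i$.
\end{proof}

We next describe what a good classifier has to know. Write $\mathcal E(w)=\{e:a(e)^Tw\le0\}$ for the symbols it misclassifies. We say that $w$ \emph{locates} $v_k$ if the set
\begin{equation}
\cV(w)=\{v\in\cV:\ v^Tu_k>r/2\}
\end{equation}
contains $v_k$ and has at most $|\cV|/20$ elements.

\begin{proposition}\label{prop_locate}
If $\mathcal E(w)$ contains no planted link and $Q(\mathcal E(w))<1/(40(k+1))$, then $w$ locates $v_k$.
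\end{proposition}
\begin{proof}
The hypothesis implies that $\star\notin\mathcal E(w)$ and that $\mathcal E(w)$ contains less than $1/40$ of the links of each level. The values of $a(e)^Tw$ at $(1,v,v')$ and $(1,-v,-v')$ add up to $2(\alpha+\gamma)r$. If $r\le0$, at least half of the first level would be misclassified. Hence $r>0$.

Define the deficits $\eta_j=r-v_j^Tu_j$. Correct classification of $\star$ and of $e_j$ means that
\begin{equation}
\eta_0<\gamma r,\qquad\eta_j<(1+\alpha)\eta_{j-1}+\gamma r.
\end{equation}
Therefore $\eta_k<\gamma r(1+\alpha)^{k+1}/\alpha=r/2$, which says that $v_k\in\cV(w)$.

Finally, $\alpha+\gamma<1/2$, so a link $(k,v,v')$ is misclassified whenever $-v'\in\cV(w)$ and $v^Tu_{k-1}\ge0$. These links form a fraction at least $|\cV(w)|/(2|\cV|)$ of level $k$. Thus $|\cV(w)|\le|\cV|/20$.
\end{proof}

To treat rounds and passes together, we allow a protocol to follow a fixed \emph{schedule}. At each step, a prescribed set of sites write simultaneously. In case (a) of Theorem \ref{thm_lower}, all sites write at each of fewer than $k$ steps. In case (b), there are $TM$ steps. The sites take turns in cyclic order, and each writes the memory state reached after its block. In both cases a site writes at most $s$ bits in total. We give each site the symbols of its ideal samples, and we regard the signs $\xi$ as part of the protocol's random bits.

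We generate the symbols as follows. Independently of the path and of each other, the $N$ positions receive \emph{marks}: each mark $j\in\{1,\dots,k\}$ has probability $q$, and a position is otherwise unmarked. A position with mark $j$ holds $e_j$. An unmarked position holds an independent draw from $Q$. The sites do not see the marks.

Let $\cM_j$ be the set of sites containing mark $j$. Put $t_0=0$, and let $t_j$ be the first step after $t_{j-1}$ at which a site of $\cM_j$ writes. If there is no such step, put $t_j=\infty$. Thus $t_j$ is the step at which a protocol that follows the chain link by link would announce $e_j$. Let $\cG$ be the event that no site has two marked positions and $t_k=\infty$. The next proposition shows that no other protocol is faster.

\begin{proposition}\label{prop_info}
For every scheduled protocol in which each site writes at most $s$ bits,
\begin{equation}\label{eq_info}
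\Pb(\cG\text{ holds and }\hat w\text{ locates }v_k)\le\frac1{20}+k(k+1)\mu\sqrt{s/n}.
\end{equation}
\end{proposition}
\begin{proof}
Fix the random bits of the protocol. Condition on $\cG$ and on the sets $\cM_1,\dots,\cM_k$. These sets are then disjoint, and they determine the times $t_j$. Given $\mathbf v$, the inputs $X_1,\dots,X_M$ of the sites are independent. A site without marks has law $Q^n$. A site of $\cM_j$ has law $U_{e_j}$, where
\begin{equation}
U_e=\frac1n\sum_{i=1}^nQ^{i-1}\otimes\delta_e\otimes Q^{n-i}.
\end{equation}
For $0\le j\le k$, let $\Pb^j$ be the experiment in which $\mathbf v$ is uniform, the sites of $\cM_1,\dots,\cM_j$ have these laws, and all other sites have law $Q^n$. The actual experiment is $\Pb^k$.

Let $\Pi_j$ be the board just before step $t_j$, or the final board if $t_j=\infty$. Let $d_j$ be the total variation distance between the laws of $(\mathbf v,\Pi_j)$ under $\Pb^j$ and $\Pb^{j-1}$. No site of $\cM_1$ writes before $t_1$, so $d_1=0$. We claim that
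\begin{equation}\label{eq_rec}
d_j\le d_{j-1}+(k+1)|\cM_j|\sqrt{s/n},\qquad 2\le j\le k.
\end{equation}

\emph{The likelihood ratio.} For a board $\pi$, let $A_m(\pi)$ be the set of inputs on which site $m$, reading the successive prefixes of $\pi$, would write the messages that $\pi$ attributes to it. The board $\pi$ occurs exactly when $X_m\in A_m(\pi)$ for every $m$. Since $Q$ has full support, the likelihood ratio of $(\mathbf v,\Pi_j)$ under $\Pb^j$ relative to $\Pb^{j-1}$ is
\begin{equation}
\Lambda=\prod_{m\in\cM_j}\rho_m(e_j),\qquad\text{where}\quad\rho_m(e)=\frac{U_e(A_m(\Pi_j))}{Q^n(A_m(\Pi_j))}.
\end{equation}
Consequently $d_j=\E^{j-1}(1-\Lambda)_+$.

\emph{Removing the previous link.} A site $m\in\cM_j$ does not write strictly between steps $t_{j-1}$ and $t_j$. If it writes at step $t_{j-1}$, that message depends only on $\Pi_{j-1}$ and $X_m$. Hence $A_m(\Pi_j)$ is determined by $\Pi_{j-1}$ and $X_m$. It follows that $(1-\Lambda)_+$ is a function, with values in $[0,1]$, of the triple
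\begin{equation}\label{eq_triple}
\big(\mathbf v,\ \Pi_{j-1},\ (X_m)_{m\in\cM_j}\big).
\end{equation}
Under both $\Pb^{j-1}$ and $\Pb^{j-2}$, given $(\mathbf v,\Pi_{j-1})$, the inputs of the sites in $\cM_j$ are independent with laws $Q^n(\cdot\mid A_m(\Pi_{j-1}))$. The two laws of \eqref{eq_triple} are therefore at distance $d_{j-1}$. Using $(1-\prod_m\rho_m)_+\le\sum_m(1-\rho_m)_+$, we obtain
\begin{equation}\label{eq_switch}
d_j\le d_{j-1}+\sum_{m\in\cM_j}\E^{j-2}\big(1-\rho_m(e_j)\big)_+.
\end{equation}

\emph{Bounding one site.} Under $\Pb^{j-2}$, the inputs depend on the path only through $v_1,\dots,v_{j-2}$. So $e_j=(j,v_{j-1},v_j)$ is independent of the inputs and uniform on level $j$. In particular its law is at most $(k+1)Q$.

Fix $m\in\cM_j$ and write $A=A_m(\Pi_j)$. Let $Q_1,\dots,Q_n$ be the coordinate marginals of $Q^n(\cdot\mid A)$. Bayes' rule gives $\rho_m(e)Q(e)=\frac1n\sum_iQ_i(e)$. Hence
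\begin{equation}\label{eq_pinsker}
\sum_eQ(e)\big(1-\rho_m(e)\big)_+\le\frac1n\sum_{i=1}^n\TV(Q_i,Q)\le\sqrt{\frac1{2n}\ln\frac1{Q^n(A)}}.
\end{equation}
The last step uses Pinsker's inequality, concavity of the square root, and the bound
\[
\sum_i\mathrm{KL}(Q_i\,\|\,Q)\le\mathrm{KL}\big(Q^n(\cdot\mid A)\,\|\,Q^n\big)=\ln\frac1{Q^n(A)}.
\]

Now fix the inputs of all other sites. The board is then determined by the at most $s$ bits written by site $m$. As $X_m\sim Q^n$ varies, the sets $A$ form a partition with at most $2^s$ cells, and $\E\ln(1/Q^n(A))$ is the entropy of this partition. This entropy is at most $s\ln2$. By \eqref{eq_pinsker} and Jensen's inequality, each summand in \eqref{eq_switch} is at most $(k+1)\sqrt{s/n}$. This proves \eqref{eq_rec}.

\emph{Conclusion.} Since $t_k=\infty$, the output is a function of $\Pi_k$. Under $\Pb^{k-1}$, the output is independent of $v_k$, so it locates $v_k$ with probability at most $1/20$. Under $\Pb^k$, this probability is at most
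\[
\frac1{20}+d_k\le\frac1{20}+(k+1)\sqrt{s/n}\,\sum_{j=1}^k|\cM_j|.
\]
Averaging over the marks and using $\E|\cM_j|\le\mu$ gives \eqref{eq_info}.
\end{proof}

We can now prove Theorem \ref{thm_lower}. Run the method on ideal samples, with a uniformly random path. When $C$ is large, \eqref{eq_cond} gives the following bounds on the probabilities of six exceptional events.

\begin{enumerate}
\item Some site has two marked positions. This has probability at most $M\binom n2(kq)^2\le k^2\mu^2/(2M)\le0.01$.
\item No site has two marked positions, but $t_k<\infty$. This is impossible in case (a). In case (b), it requires $k$ increasing steps, taken by distinct sites, such that the $j$th site contains mark $j$. A union bound gives probability at most
\[
\binom{TM}k(nq)^k\le\left(\frac{\mathrm eT\mu}k\right)^k\le(\mathrm e/6)^3\le0.1.
\]
\item The event $\cG$ holds and $\hat w$ locates $v_k$. By Proposition \ref{prop_info}, this has probability at most $0.06$.
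\item Some mark occurs fewer than $\mu/2$ times. By Chernoff's bound, this has probability at most $k\exp(-\mu/8)\le0.01$.
\item For some $w$, the empirical frequency of $\mathcal E(w)$ differs from $D_{\mathbf v}(\mathcal E(w))$ by more than $1/(120k)$. These sets form a class of VC dimension at most $p$, so the expected largest deviation is $O(\sqrt{p/N})$ \cite[Theorem 8.3.23]{vershynin}. Since $N\ge Ck^2p$, Markov's inequality bounds the probability by $0.01$.
\item The coupling in Proposition \ref{prop_instance} fails. This has probability at most $0.01$.
\end{enumerate}

With probability at least $0.8$, none of these events occurs. In that case $\hat w$ does not locate $v_k$, and Proposition \ref{prop_locate} leaves two possibilities. Either $\hat w$ misclassifies a planted link, or
\[
D_{\mathbf v}(\mathcal E(\hat w))\ge\frac{1-kq}{40(k+1)}\ge\frac1{60k}.
\]
In the first case, at least $\mu/2$ training samples are misclassified. In the second, at least $N/(120k)\ge\mu$ are. In both cases, the regular symbols in $\mathcal E(\hat w)$ have $D_{\mathbf v}$-mass at least $q$. Under $P_{\mathbf v}$ this yields
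\begin{equation}
L(\hat w)-L(w^*)\ge q(1-N^{-3})\ln2-N^{-2}\ge q/2.
\end{equation}
The conclusions of the theorem thus hold with probability at least $0.8$ on average over paths, and therefore for some fixed path.

It remains to choose $\alpha$. For $\alpha=1/(k+1)$ we have $(1+\alpha)^{k+1}\le\mathrm e$, so \eqref{eq_logits} bounds the log-odds by $50\ln N$. Moreover,
\begin{equation}\label{eq_sizes}
1+(k+1)b=O(k^3\ln N),\qquad\|w^*\|=\frac{6\sqrt{k+2}\,\ln N}\gamma=O(k^{3/2}\ln N).
\end{equation}
With $c$ small in \eqref{eq_k}, this gives $P_{\mathbf v}\in\cP(p,B,G)$. For $\cP(p,\infty,\infty)$, take $\alpha=1/4$ instead. The construction then needs only $O(k\ln N)$ coordinates, which permits $k=\lfloor cp/\ln N\rfloor$. This completes the proof of Theorem \ref{thm_lower}. \qed

\section{Discussions}

The exponent $1/3$ has a geometric explanation. A signal can cross $k$ links without amplification only if each link loses about $1/k$ of it. Ordinary samples must disturb the signal by less than this amount, which takes about $k^2$ coordinates per link. The whole chain therefore occupies about $k^3$ coordinates. Theorem \ref{thm_upper} shows that no instance with log-odds $O(\log N)$ is substantially harder.

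The four limitations listed in the introduction are removed as follows.

\begin{itemize}
\item[\bf(i)] No oracle is used. The algorithm sees the samples, and the objective is an ordinary logistic likelihood.
\item[\bf(ii)] The samples are independent draws from a well specified model, and the messages and iterates are arbitrary.
\item[\bf(iii)] For large $N$, the bound survives any fixed polynomial amount of memory or communication in $p$.
\item[\bf(iv)] The number of passes grows polynomially with the dimension, and linearly when the parameter is unrestricted.
\end{itemize}

The result has limits. It is a worst case statement for datasets much larger than the dimension, so it is consistent with the good behavior of Ada Newton on benign data. It concerns methods that output a linear predictor. The bound on passes decreases as $k/\mu$ when the target accuracy $\mu/N$ is relaxed, so it constrains accurate minimization of the empirical risk but does not exclude reaching $V_N$ in one sequential pass. The bound on rounds does hold at statistical accuracy.

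One regime remains open. When $B$ and $G$ are both large polynomials in $p$, our lower bound is still of order $p^{1/3}$, whereas interior point methods solve linear programs in about $p^{1/2}$ passes \cite{liu}. We do not know which exponent is correct there.

{\small
}

\section{Appendix}

This section contains the proofs of Lemma \ref{lem_stat} and Theorem \ref{thm_upper}. Neither is used in the proof of the lower bound.

\subsection{Proof of Lemma \ref{lem_stat}}\label{app_stat}

We follow the usual Hellinger argument for maximum likelihood. Write $Y_w=f(w,z)-f(w^*,z)$ and $h(w)=1-\E\exp(-Y_w/2)$. Since the model is well specified, $\E\exp(-Y_w)=1$. Therefore
\[
L(w)-L(w^*)=\E\big[Y_w+\exp(-Y_w)-1\big],\qquad 2h(w)=\E\big(1-\exp(-Y_w/2)\big)^2.
\]
The ratio $(t+\exp(-t)-1)/(1-\exp(-t/2))^2$ extends continuously to $t=0$ and is $O(1+|t|)$ on $\R$. For $\|w\|\le B$ we have $|Y_w|\le2B$, and so $L(w)-L(w^*)=O(Bh(w))$.

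For fixed $w$, Markov's inequality applied to $\exp(-N(L_N(w)-L_N(w^*))/2)$ gives
\[
\Pb\big(L_N(w)\le L_N(w^*)+2/N\big)\le\exp(1-Nh(w)).
\]
Take a $1/N$-net of the ball of radius $B$ with at most $(3BN)^p$ points. With probability at least $1-1/N$, every net point with $L_N(w)\le L_N(w^*)+2/N$ has $h(w)=O(p\ln N/N)$. Both $L$ and $L_N$ are $1$-Lipschitz, so the claim follows by passing to the nearest net point. \qed

\subsection{Proof of Theorem \ref{thm_upper}}\label{app_upper}

Each round below computes a sum, over the samples, of $O(p^2)$ numbers of absolute value at most one. The summands are determined by the sample and by the sums from earlier rounds. Precision $N^{-O(1)}$ will suffice, so each summand can be rounded to $O(\ln N)$ bits. A streaming algorithm computes the same sum in one pass and stores the earlier sums. It therefore suffices to count rounds.

\paragraph{The norm.} Let $W=\{w:\|w\|\le B,\ \max_i|w^Tz_i|\le G\}$. If $B^2\le pG^2$, use the standard norm, let $\cK$ be the ball of radius $B$, and put $R=2B$.

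Otherwise, start with $I_0=\{1,\dots,N\}$. While $I_l$ is nonempty, let $\Sigma_l$ be the average of $z_iz_i^T$ over $I_l$. Use one round to find a symmetric matrix $H_l$ with $\Sigma_l+B^{-2}I\preceq H_l\preceq\Sigma_l+2B^{-2}I$, and set
\[
I_{l+1}=\{i\in I_l:\ z_i^TH_l^{-1}z_i>2p\}.
\]
The average of $z_i^TH_l^{-1}z_i$ over $I_l$ is at most $p$, so $|I_{l+1}|\le|I_l|/2$. The process thus ends after $\ell\le1+\log_2N$ rounds. For $H=2p\sum_lH_l$ we have $z_i^TH^{-1}z_i\le1$ for every $i$, and $w^THw\le2p\ell(G^2+2)$ on $W$. Define
\[
|w|=(w^THw)^{1/2},\qquad R=2\sqrt{2p\ell(G^2+2)},\qquad\cK=\{w:\|w\|\le B,\ |w|\le R/2\}.
\]
In both cases $W\subseteq\cK$, the diameter of $\cK$ is at most $R$, and $|h^Tz_i|\le|h|$ for all $h$ and $i$. In particular, $L_N$ is $1$-Lipschitz in this norm.

\paragraph{Newton steps.} We use the stability of the logistic Hessian, as in \cite{karimireddy}. Let $F(w)=L_N(w)+\frac\lambda2|w-\bar w|^2$. The function $\psi(t)=\ln(1+\exp(-t))$ satisfies $|\psi'''|\le\psi''$. Hence
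\begin{equation}\label{eq_stable}
\mathrm e^{-1}\nabla^2F(w)\preceq\nabla^2F(w+h)\preceq\mathrm e\,\nabla^2F(w)\qquad\text{for }|h|\le1.
\end{equation}
Let $\mathcal C\subseteq\cK$ be compact and convex, with diameter at most $D$, where $D\ge1$. A Newton step from $w\in\mathcal C$ minimizes
\[
g(h)=\nabla F(w)^Th+\frac{\mathrm e}2h^T\nabla^2F(w)h\qquad\text{subject to }|h|\le1,\ w+h\in\mathcal C.
\]
By \eqref{eq_stable}, $F(w+h)\le F(w)+g(h)$. Let $w_{\mathcal C}$ minimize $F$ on $\mathcal C$, and put $h_0=(w_{\mathcal C}-w)/D$. By \eqref{eq_stable} and convexity,
\[
g(h_0/\mathrm e^2)\le\frac{F(w+h_0)-F(w)}{\mathrm e^2}\le-\frac{F(w)-F(w_{\mathcal C})}{\mathrm e^2D}.
\]
Each step thus multiplies the gap by at most $1-1/(\mathrm e^2D)$. If rounding changes $g$ by at most $\eta$ on the feasible set, it adds at most $2\eta$ to the new gap. So $O(D\ln N)$ rounds reduce a gap of at most $R$ to any prescribed $\zeta=N^{-O(1)}$.

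\paragraph{Proximal steps.} Step 7 of Algorithm \ref{alg} is implemented as follows. Let $w'$ be the projection of $\bar w$ onto $\cK$ in the norm $|\cdot|$, and let $w^\sharp$ minimize $F$ on $\cK$. The point $w'$ minimizes the quadratic term, so $F(w')-F(w^\sharp)\le R$.

Fix $\zeta\le\lambda/8$. For $\varrho=2,4,8,\dots$, start at $w'$ and compute a $\zeta$-minimizer $w^+$ of $F$ on $\cK\cap\{|w-w'|\le\varrho\}$. Stop when $|w^+-w'|\le\varrho-1$. By strong convexity, $w^+$ is within $1/2$ of the exact minimizer on this set. At termination the radius constraint is therefore inactive, and $w^+$ is a $\zeta$-minimizer on $\cK$. Termination occurs no later than the first $\varrho\ge|w^\sharp-w'|+3/2$. Since $|w^\sharp-w'|\le|w^+-\bar w|+1/2$, the number of rounds is
\begin{equation}\label{eq_proxcost}
O\big((1+|w^+-\bar w|)\ln N\big).
\end{equation}
Strong convexity gives $F(w^\sharp)+\frac\lambda2|v-w^\sharp|^2\le F(v)$ for $v\in\cK$, and also $|w^+-w^\sharp|\le\sqrt{2\zeta/\lambda}$. Consequently
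\begin{equation}\label{eq_three}
F(w^+)+\frac\lambda2|v-w^+|^2\le F(v)+\zeta+R\sqrt{2\lambda\zeta}\qquad\text{for all }v\in\cK.
\end{equation}
We choose $\zeta=N^{-O(1)}$ so that the last two terms add up to at most $\Delta/(12J)$.

\paragraph{Acceleration.} The inner loop is an accelerated proximal point iteration \cite{guler,monteiro}. Let $u$ minimize $L_N$ on $\cK$, and put $\delta_t=L_N(w_t)-L_N(u)\ge0$ and $\sigma_t=|w_{t+1}-\bar w_t|$. Assume $\delta_0\le\Delta$, which holds initially because $L_N(0)=\ln2$.

Apply \eqref{eq_three} with $v=(1-1/J)w_t+u/J$. Then $v-\bar w_t=(u-\omega_t)/J$ and $v-w_{t+1}=(u-\omega_{t+1})/J$. Using convexity and $\lambda/(2J^2)=\Delta/R^2$, we get
\[
\delta_{t+1}+\frac\lambda2\sigma_t^2+\frac\Delta{R^2}|u-\omega_{t+1}|^2\le\Big(1-\frac1J\Big)\delta_t+\frac\Delta{R^2}|u-\omega_t|^2+\frac\Delta{12J}.
\]
Summing over $t=0,\dots,12J-1$ yields
\[
\frac1J\sum_t\delta_t+\frac\lambda2\sum_t\sigma_t^2\le3\Delta.
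\]
The average formed in Step 10 therefore has gap at most $\Delta/4$, which continues the induction. We also have $\sum_t\sigma_t^2\le3R^2/J^2\le3J$, so $\sum_t\sigma_t\le6J$ by the Cauchy--Schwarz inequality. By \eqref{eq_proxcost}, each repetition of the outer loop takes $O(J\ln N)$ rounds. There are $O(\ln N)$ repetitions, and $J=O(\min\{B^2,pG^2\}^{1/3}\ln^{1/3}N)$. This proves Theorem \ref{thm_upper}. \qed

\end{document}
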